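# Deadlock on Open Sets in Safe Output-Feedback Control of Fully Actuated Robots

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe output-feedback adaptive optimal control passes a learned policy through a quadratic program (QP) whose control barrier function (CBF) constraint is robustified against estimation errors of size $\varepsilon$. This paper shows that the robustification itself limits convergence. We consider fully actuated kinematic robots and linearly damped mechanical robots, a smooth ball-like obstacle, and a constraint tightened by terms of order $\varepsilon$ and $\varepsilon\|u\|$. If the desired policy has no equilibrium in the obstacle and commands no internal forces, then for every small $\varepsilon$ the QP traps a ball of states with radius of order $\varepsilon$. The trap survives small policy errors and small integrable estimation errors.

For kinematic robots with exact state feedback and Lipschitz-constant bounds, we find the exact order of the volume trapped near a nondegenerate saddle with one stable direction. It is $\varepsilon^{\min\{n,\,n-1+s\}}$, with an extra logarithm at $s=1$, where $n$ is the state dimension and $s$ is the saddle's total expansion rate divided by its contraction rate. In the same setting, for gradient policies under a curvature condition, smoothing the constraint restores almost global convergence at an extra margin of order $\varepsilon^2$. In a planar example with the exact optimal policy, the states that fail to converge form a null set at $\varepsilon=0$, and a set of density one in a half-plane at every small $\varepsilon>0$.

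## I. Introduction

A controller that sees only part of the state must leave room for its own estimation error. In the architecture of Ogri et al. [1], an actor-critic scheme learns a desired policy and an adaptive observer estimates the state. A QP adapted from [2] then selects the input nearest to the desired one among those certified safe on a ball of radius $\varepsilon$ about the estimate. Theorem 4 of [1] states safety and local uniform ultimate boundedness. This paper asks whether better learning and better estimation can strengthen ultimate boundedness to regulation of almost every safe initial state.

Almost global regulation is the natural benchmark, since obstacles generally prevent global regulation by continuous feedback [3]. For controllers built on the standard CBF constraint [4], the undesired equilibria are studied in [5]–[8]. When they are hyperbolic saddles they attract only a null set, and projected gradient laws converge almost globally among sufficiently curved obstacles [9]. The authors of [8] also construct continua of equilibria, and a nonconvex obstacle that produces a stable equilibrium under every stabilizing nominal controller. However, such failures depend on the particular obstacle or policy. Small measurement noise can also hold a robot behind an obstacle [10], but that noise is chosen adversarially.

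The robustified constraints of [1], [2] and the measurement-robust CBFs of [11] bound the constant term and the input coefficients of the CBF inequality separately. This is known to be conservative and can cause infeasibility. Recent remedies include joint uncertainty sets [12] and margins tuned online [13]. The guarantees in these works concern feasibility and safety. To our knowledge, the effect of separate bounds on the measure of the deadlock set has not been determined.

In this paper, we show that separate bounds create a trap with nonempty interior, whatever the curvature of the obstacle and even when the estimation error is zero. Theorem 1 proves this for two classes of fully actuated robots under Assumptions 1–3. For kinematic robots with exact state feedback, Theorem 2 gives the exact order of the volume trapped near a nondegenerate saddle with one stable direction, and Theorem 3 removes the trap for gradient policies under a curvature condition. Two examples show that the trap can be large, and that it can persist under a Hurwitz drift and nonvanishing estimation errors.

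The robustification moves the closed-loop vector field by only $O(\varepsilon)$, so one might expect a hyperbolic saddle to persist. It does not, because the constraint has a corner at $u=0$ that acts like static friction. The static effect is familiar elsewhere: worst-case uncertainty produces a region of inaction in portfolio choice [14], and such corners produce sharp minima [15]. The work here is to turn that effect into estimates on trajectories and volumes that are uniform in $\varepsilon$.

## II. Problem Formulation and Preliminaries

### A. System Description

The systems studied in [1] have the form
$$\dot x=f(x)+g(x)u,\qquad y=Cx, \tag{1}$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$, and safe set $\mathcal S=\{h\ge0\}$. The state estimate is $\hat x$, and $\tilde x=x-\hat x$. Gradients are row vectors, and $\mathbb B(x,r)$ is a closed Euclidean ball.

Let $p\in\mathbb R^k$, $k\ge2$, be a position. Let $d:\mathbb R^k\to\mathbb R$ and $B:\mathbb R^k\to\mathbb R^{k\times m}$ be smooth, with $\operatorname{rank}B(p)=k$ for all $p$. We consider kinematic robots,
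$$x=p,\qquad \dot p=B(p)u,\qquad h(x)=d(p), \tag{K}$$
and damped mechanical robots with the usual second-order barrier,
$$x=(p,v),\quad \dot p=v,\quad \dot v=-\beta v+B(p)u,\quad h(x)=d(p)+\tau\nabla d(p)v, \tag{M}$$
where $\beta,\tau>0$. The output matrix is arbitrary, and a typical choice for (M) is $y=p$. The *rest state* at $p$ is $x=p$ for (K) and $x=(p,0)$ for (M). At a rest state, $f=0$ and $h=d(p)$.

**Assumption 1.** Zero is a regular value of $d$, $d(0)>0$, and $\{d\le0\}$ has a compact connected component $\mathcal O$ with nonzero Euler characteristic.

Every obstacle homeomorphic to a closed ball has Euler characteristic one. The learned policy $\pi_{\rm des}(\hat x,t)$ will be compared with a fixed policy $u_d$, such as the optimal policy or the policy given by limiting actor weights.

**Assumption 2.** The policy $u_d:\mathbb R^n\to\mathbb R^m$ is locally Lipschitz. At rest states with $p$ in a neighborhood of $\mathcal O$, it has the form $u_d=B(p)^\top w(p)$, where $w$ is continuous and has no zero in $\mathcal O$.

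The form $B^\top w$ means that the policy commands no internal forces, that is, no component in $\ker B$. It is automatic when $m=k$. It also holds for the policies $-\frac12R^{-1}g^\top\nabla V^\top$ of [1] when $R$ is a multiple of the identity. The condition $w\neq0$ says that the unfiltered closed loop has no equilibrium in the obstacle.

### B. Control Barrier Functions

Fix a barrier gain $\gamma>0$, and let
$$a=(\nabla h\,g)^\top,\qquad b=\nabla h\,f+\gamma h .$$
The CBF inequality is $b(x)+a(x)^\top u\ge0$. Bounds $F,G_i^-,G_i^+$ are called *valid* at $\hat x$ if $F(\hat x)\le b(x)$ and $G_i^-(\hat x)\le a_i(x)\le G_i^+(\hat x)$ for all $x\in\mathbb B(\hat x,\varepsilon)$. Given the desired input $z=\pi_{\rm des}(\hat x,t)$, the controller of [1], [2] solves
$$\min_u\ \tfrac12\|u-z\|^2\quad\text{s.t.}\quad F(\hat x)+\sum_{i=1}^m\min\{G_i^-(\hat x)u_i,\;G_i^+(\hat x)u_i\}\ge0. \tag{2}$$
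The *sign condition* is $G_i^-G_i^+>0$ for all $i$. The *standard filter* is (2) with $F=b$ and $G_i^\pm=a_i$.

The constraint in (2) is a special case of
$$\psi(\hat x,u):=F(\hat x)+a(\hat x)^\top u-\varepsilon N(\hat x,u)\ge0,\qquad F=b-\varepsilon\ell, \tag{3}$$
where $\ell$ and $N$ may depend on $\varepsilon$. Fix a compact neighborhood $\mathcal N$ of the rest states over $\partial\mathcal O$. Take it so small that $a$ and $u_d$ have no zeros in $\mathcal N$, and $d$ vanishes there only over $\partial\mathcal O$.

**Assumption 3.** There is $L\ge1$, independent of $\varepsilon$, such that on $\mathcal N$ the function $\ell$ is $L$-Lipschitz, $N(x,\cdot)$ is convex, and
$$L^{-1}\le\ell(x)\le L,\qquad L^{-1}\|u\|\le N(x,u)\le L\|u\|.$$

The simulations in [1] construct the bounds from Lipschitz constants. The usual such bounds are
$$F=b-\varepsilon\ell_0,\qquad G_i^\pm=a_i\pm\varepsilon\ell_i,\qquad \ell_0,\dots,\ell_m>0, \tag{4}$$
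which satisfy Assumption 3 with $N=\sum_{i\ge1}\ell_i|u_i|$. The constraint of [11], with a constant error bound and positive Lipschitz constants, satisfies it with $N$ proportional to $\|u\|$. By Taylor's theorem, the tightest valid bounds also satisfy it for small $\varepsilon$, provided $\nabla b$ and every $\nabla a_i$ are nonzero on $\mathcal N$.

Inexact solvers and deliberate departures from the QP solution are covered by the next definition.

**Definition 1.** An input $u$ is a *$\Delta$-solution* at $(\hat x,z)$ if it satisfies (3) and $\frac12\|u-z\|^2$ exceeds its minimum subject to (3) by at most $\Delta$.

**Definition 2.** A *blocking state* is a rest state $x_\varepsilon\in\mathcal N$ with $F(x_\varepsilon)=0$ and $u_d(x_\varepsilon)=-\lambda a(x_\varepsilon)$ for some $\lambda>0$.

Throughout, $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that do not depend on $\varepsilon$, the trajectory, or the time horizon. At a blocking state, $\lambda\asymp1$ and $h\asymp\varepsilon$.

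## III. Structure of the Robust Filter

The QP is solved numerically in [1]. The following lemma gives a finite formula, analogous to projection onto an $\ell_1$ ball [16], and the regularity needed later.

**Lemma 1.** Suppose that $G_i^-\le G_i^+$ for all $i$ and that the sign condition holds. Then the solution of (2) is
$$u_i=\operatorname{median}\{z_i+\mu G_i^-,\ 0,\ z_i+\mu G_i^+\}, \tag{5}$$
where $\mu$ is the least nonnegative number for which (5) is feasible. The solution is locally Lipschitz in the data $(z,F,G^-,G^+)$.

*Proof.* A large $u_1$ with the sign of $G_1^\pm$ gives a strictly feasible input, so a Lagrange multiplier exists. For fixed $\mu\ge0$ the Lagrangian separates over $i$, and (5) minimizes it. At the least feasible $\mu$, either $\mu=0$ or the constraint is active, so (5) is optimal.

Strict feasibility and strong convexity make the solution continuous in the data. Suppose the solution is neither $z$ nor $0$, and let $\sigma\in\{-1,0,1\}^m$ be its sign pattern. Consider the affine space
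$$\Big\{u:\ u_i=0\text{ if }\sigma_i=0,\quad F+\sum_{\sigma_i=1}G_i^-u_i+\sum_{\sigma_i=-1}G_i^+u_i=0\Big\}.$$
It contains the solution, and its points near the solution are feasible. Hence the solution is the projection of $z$ onto this space. That projection is smooth in the data, since no $G_i^\pm$ vanishes. Finally, a continuous selection from finitely many Lipschitz maps on a convex set is Lipschitz [17, Proposition 4.1.2]. ∎

Blocking states exist for a topological reason of the kind used in [3], [8].

**Lemma 2.** Under Assumptions 1–3, a blocking state exists for every sufficiently small $\varepsilon>0$.

*Proof.* Let $\nu(q)$ be the outward unit normal at $q\in\partial\mathcal O$. At the rest state over $q+t\nu(q)$, we have $F=\gamma d-\varepsilon\ell$. This is negative at $t=0$. For small $\varepsilon$, its difference quotients in $t$ exceed a positive constant on a fixed interval. It therefore has a unique zero $t(q)=O(\varepsilon)$ in that interval, which is continuous in $q$. Set $\Psi(q)=q+t(q)\nu(q)$.

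Regard $w$ and $\nabla d^\top$ as maps from $\partial\mathcal O$ to $\mathbb R^k\setminus\{0\}$. The first has degree zero, since it extends over $\mathcal O$ without zeros. By Hopf's theorem, the degree of the second is the Euler characteristic of $\mathcal O$ [18, §6]. For small $\varepsilon$, composition with $\Psi$ changes neither degree.

The straight-line homotopy between $w\circ\Psi$ and $\nabla d^\top\circ\Psi$ must therefore pass through zero. Thus $w$ is a negative multiple of $\nabla d^\top$ at some point $\Psi(q)$. In both (K) and (M), $a$ is a positive multiple of $B^\top\nabla d^\top$, so the rest state at this point is blocking. ∎

The next lemma is the friction estimate. Near a blocking state, the whole input is controlled by the single number $F$, including the part that would move the robot along the obstacle.

**Lemma 3.** Under Assumptions 1–3, there is $c_1\in(0,1)$ with the following properties for all small $\varepsilon$ and every blocking state $x_\varepsilon$. The ball $\mathbb B(x_\varepsilon,2c_1\varepsilon)$ lies in $\mathcal S\cap\mathcal N$. If $\hat x$ is in this ball and $\|z-u_d(\hat x)\|\le c_1\varepsilon$, then (3) is feasible, and every $\Delta$-solution satisfies
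$$|F(\hat x)+a(\hat x)^\top u|+\varepsilon\|u\|\ \lesssim\ \varepsilon|F(\hat x)|+\Delta. \tag{6}$$

*Proof.* The inclusion holds for small $c_1$, because $h(x_\varepsilon)\asymp\varepsilon$. Evaluate $F$, $a$, $N$ and $\psi$ at $\hat x$. With $\lambda$ from Definition 2, write $z=-\lambda a+e$. Lipschitz continuity gives $|F|\lesssim\varepsilon$ and $\|e\|\lesssim c_1\varepsilon$. Choose $c_1$ so that $\|e\|\le\lambda\varepsilon/(2L)$. Then $|e^\top u|\le\frac12\lambda\varepsilon N(u)$ for every $u$.

Since $a^\top u=\psi(u)-F+\varepsilon N(u)$, the objective $\frac12\|u-z\|^2$ differs by a constant from
$$\Phi(u)=\tfrac12\|u\|^2+\lambda\psi(u)+\lambda\varepsilon N(u)-e^\top u. \tag{7}$$

For small $\varepsilon$ we have $\varepsilon L\le\|a\|/2$. With $t_0=2|F|/\|a\|^2$, it follows that $\psi(-t_0a)\le0\le\psi(t_0a)$. Hence some $u_0$ satisfies $\psi(u_0)=0$ and $\|u_0\|\le2|F|/\|a\|$. For this feasible input,
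$$\Phi(u_0)\lesssim F^2+\varepsilon|F|\lesssim\varepsilon|F|.$$
A $\Delta$-solution therefore satisfies
$$\lambda\psi(u)+\tfrac12\lambda\varepsilon N(u)\le\Phi(u)\le\Phi(u_0)+\Delta\lesssim\varepsilon|F|+\Delta .$$
Both terms on the left are nonnegative. Since $F+a^\top u=\psi(u)+\varepsilon N(u)$ and $N(u)\ge\|u\|/L$, (6) follows. ∎

Taking $\Delta=0$ shows that, under exact state feedback, every rest state in $\mathbb B(x_\varepsilon,2c_1\varepsilon)\cap\{F=0\}$ is an equilibrium. The next section shows that this patch of equilibria attracts an open set.

## IV. Deadlock Analysis

### A. Existence of a trap

The idea is to bound the length of a trajectory. By (6), the input is of order $|F|$, and the CBF inequality with $b$ replaced by $F$ is nearly an equality. This makes $|F|$ integrable in time, so the robot travels only a distance comparable to its initial offset.

**Theorem 1.** Consider (K) or (M) under Assumptions 1–3, with $c_1$ from Lemma 3. There is $c_2>0$ such that the following holds for all small $\varepsilon$ and every blocking state $x_\varepsilon$.

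Let $x(\cdot)$ be a trajectory on $[0,T)$, $T\le\infty$, whose input $u(t)$ is a $\Delta(t)$-solution at $(\hat x(t),z(t))$, with all signals measurable. Suppose that
$$\|\tilde x(t)\|\le c_1\varepsilon,\qquad \|z(t)-u_d(\hat x(t))\|\le c_1\varepsilon \tag{8}$$
on $[0,T)$, and that
$$E:=\|x(0)-x_\varepsilon\|+\int_0^T\Big(\|\tilde x(t)\|+\frac{\Delta(t)}{\varepsilon}\Big)dt\le c_2\varepsilon. \tag{9}$$
Then $x(t)\in\mathbb B(x_\varepsilon,c_1\varepsilon/2)$ on $[0,T)$. If $T=\infty$, then $x(t)$ converges to a rest state at which $F=0$.

*Proof.* Let $T'<T$ be such that $x(t)\in\mathbb B(x_\varepsilon,c_1\varepsilon)$ on $[0,T']$. Write $\|\cdot\|_1$ for the norm of $L^1[0,T']$, and evaluate all functions along the true state. We use the elementary fact that
$$\dot\chi=-\kappa\chi+\varphi,\ \ \kappa>0\quad\Longrightarrow\quad\|\chi\|_1\le\kappa^{-1}\big(\|\chi(0)\|+\|\varphi\|_1\big). \tag{10}$$

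Set $r=F+a^\top u$. By (8), Lemma 3 applies at $\hat x(t)$. The functions $F$ and $a$ are Lipschitz uniformly in $\varepsilon$, so replacing $\hat x$ by $x$ changes $F+a^\top u$ by $O(\|\tilde x\|+\varepsilon\|u\|)$. Hence (6) gives
$$\|u\|_1\lesssim\|F\|_1+E,\qquad \|r\|_1\lesssim\varepsilon\|F\|_1+E. \tag{11}$$
For (M), (10) gives $\|v\|_1\lesssim E+\|u\|_1$. For both classes, therefore,
$$\|\dot x\|_1\lesssim\|F\|_1+E. \tag{12}$$

Let $\eta=\gamma h-\varepsilon\ell$, so that $F=\nabla h\,f+\eta$. Then
$$\dot h=r-\eta,\qquad \dot\eta=-\gamma\eta+\gamma r-\varepsilon\tfrac{d}{dt}\ell(x).$$
Here $|\frac d{dt}\ell(x)|\le L\|\dot x\|$. Also, $\eta$ vanishes at $x_\varepsilon$, so its initial value is $O(E)$. By (10)–(12),
$$\|\eta\|_1+\|\dot h\|_1\lesssim\varepsilon\|F\|_1+E. \tag{13}$$

For (K), $F=\eta$. For (M), set $\omega=\nabla d(p)v$. Differentiating $h=d+\tau\omega$ gives $\tau\dot\omega=-\omega+\dot h$, so $\|\omega\|_1\lesssim E+\|\dot h\|_1$. Moreover,
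$$\nabla h\,f=(1-\tau\beta)\omega+\tau v^\top\nabla^2d(p)\,v .$$
Since $\|v\|\le\varepsilon$, the last term has $L^1$ norm $O(\varepsilon\|\dot x\|_1)$. For both classes, (12) and (13) now yield
$$\|F\|_1\lesssim\varepsilon\|F\|_1+E .$$

For small $\varepsilon$, this implies $\|F\|_1\lesssim E$, and then $\|\dot x\|_1\lesssim E$. Consequently, $\|x(t)-x_\varepsilon\|\le K_0E$ on $[0,T']$ for a constant $K_0\ge1$. Choose $c_2=c_1/(2K_0)$. The trajectory then cannot reach the boundary of $\mathbb B(x_\varepsilon,c_1\varepsilon)$, so the estimates hold for every $T'<T$.

If $T=\infty$, the trajectory has finite length and converges. Since $F$ is integrable, and so is $v$ in (M), the limit is a rest state with $F=0$. ∎

*Remark 1.* Together with Lemma 2, Theorem 1 gives a trapped ball of volume $\asymp\varepsilon^n$ when the QP is solved exactly. It allows any exponentially convergent observer whose initial error is a small enough multiple of $\varepsilon$. It also allows learning transients and probing signals of any shape within (8).

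If (8) holds and the estimation error is bounded by $\bar e$ but not integrable, a trajectory from $\mathbb B(x_\varepsilon,c_2\varepsilon/2)$ is held for a time of at least $c_2\varepsilon/(2\bar e)$. This guaranteed delay grows as the observer improves.

### B. Exact order of the trapped volume

Now consider (K) with the bounds (4), $\hat x=x$, $z=u_d(x)$, and $u_d$ smooth. Let $\pi_\varepsilon(x)$ solve (2), and let $X_\varepsilon=B\pi_\varepsilon$. Thus $X_0$ is the closed loop under the standard filter.

Let $x^*\in\partial\mathcal O$ be a point at which $u_d$ is a negative multiple of $a$. Then $\pi_0(x^*)=0$. Near $x^*$, the map $\pi_0$ is smooth and $\nabla h\,X_0=-\gamma h$. As in [7], the Jacobian $\nabla X_0(x^*)$ has the eigenvalue $-\gamma$ and leaves $\ker\nabla h(x^*)$ invariant. Let $\Lambda$ be its restriction to this subspace.

**Assumption 4.** All eigenvalues of $\Lambda$ have positive real part. No entry of $a(x^*)$ or of $u_s:=\nabla\pi_0(x^*)e_s$ is zero, where $e_s$ is the eigenvector for $-\gamma$ with $\nabla h(x^*)e_s=1$.

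Under this assumption, the standard filter loses only a curve of initial states near $x^*$. Set $s=\operatorname{tr}\Lambda/\gamma$.

**Theorem 2.** In this setting, suppose Assumptions 1, 2 and 4 hold. There are arbitrarily small compact neighborhoods $U$ of $x^*$, independent of $\varepsilon$, with the following property. Let $\mathcal T_\varepsilon$ be the set of states in $U\cap\mathcal S$ whose forward trajectories under $X_\varepsilon$ never leave $U$. As $\varepsilon\to0$,
$$\operatorname{vol}\mathcal T_\varepsilon\asymp\begin{cases}\varepsilon^{\,n-1+s},&s<1,\\ \varepsilon^n\log(1/\varepsilon),&s=1,\\ \varepsilon^n,&s>1.\end{cases} \tag{14}$$

*Proof.* *Step 1: Coordinates.* The local stable manifold of $X_0$ is a smooth curve transverse to the level sets of $h$. Choose smooth coordinates $(\xi,\zeta)\in\mathbb R^{n-1}\times\mathbb R$, centered at $x^*$, in which $\zeta=h$ and this curve is $\{\xi=0\}$. Then $X_0$ reads
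$$\dot\xi=\Lambda(\xi,\zeta)\xi,\qquad\dot\zeta=-\gamma\zeta,$$
with $\Lambda(0,0)$ similar to $\Lambda$. After a linear change of $\xi$, the following hold on $U=\{\|\xi\|\le r_0,\ |\zeta|\le r_0\}$ for every small $r_0$:

- $\xi^\top\Lambda(\xi,\zeta)\xi\ge\theta\|\xi\|^2$ for some $\theta>0$;
- no entry of $a$ vanishes;
- $u_d$ violates the constraint, so the constraint is active;
- $\pi_{0,i}(0,\zeta)/u_{s,i}\ge\zeta/2$ for all $i$ and $0\le\zeta\le r_0$.

Write $X_\varepsilon=(\Xi,Z)$ in these coordinates. By Lemma 1, $\pi_\varepsilon(x)$ is jointly Lipschitz in $(x,\varepsilon)$. In particular, $\pi_\varepsilon-\pi_0=O(\varepsilon)$.

*Step 2: A trapped disc.* Let $\pi'$ be the projection of $u_d$ onto the hyperplane $F+a^\top u=0$. The field $B\pi'$ is smooth in $(x,\varepsilon)$ and equals $X_0$ at $\varepsilon=0$. By the implicit function theorem, it has a zero $x_\varepsilon=x^*+O(\varepsilon)$.

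At that zero, $\pi'$ lies in $\ker B$. By Assumption 2 it also lies in the range of $B^\top$, so $\pi'=0$. Hence $F(x_\varepsilon)=0$ and $u_d(x_\varepsilon)$ is a multiple of $a(x_\varepsilon)$, which is negative by continuity. Thus $x_\varepsilon$ is blocking.

By Theorem 1, $\mathbb B(x_\varepsilon,c_2\varepsilon)\subset\mathcal T_\varepsilon$. Let $\mathcal A(\zeta)$ be the $(n-1)$-dimensional measure of the section of $\mathcal T_\varepsilon$ at level $\zeta$. For a small fixed $c_3>0$,
$$\mathcal A(\zeta_1)\gtrsim\varepsilon^{n-1},\qquad\zeta_1:=(\ell_0/\gamma+c_3)\varepsilon. \tag{15}$$

*Step 3: A confining tube.* In $U$ we have $\frac d{dt}\|\xi\|\ge\theta\|\xi\|-O(\varepsilon)$. For a large constant $K$, the norm $\|\xi\|$ therefore grows exponentially once it reaches $K\varepsilon$. Thus $\mathcal T_\varepsilon$ lies in the tube $\|\xi\|<K\varepsilon$, and backward trajectories cannot leave this tube through its side.

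Since the constraint is active, $Z=-F+\varepsilon N(\pi_\varepsilon)$. In the tube, $\|\pi_\varepsilon\|\lesssim|F|+\varepsilon$. For small $\varepsilon$, it follows that
$$-F\le Z\le-F/2\qquad\text{in the tube, for }\zeta\ge\zeta_1. \tag{16}$$
Consequently, the flow maps the sections of $\mathcal T_\varepsilon$ at any two levels in $[\zeta_1,r_0]$ bijectively onto each other. These maps are obtained by solving $d\xi/d\zeta=\Xi/Z$.

In the tube, $\pi_\varepsilon(\xi,\zeta)=\pi_0(0,\zeta)+O(\varepsilon)$. Fix $M$ so large that $M\varepsilon\ge2\zeta_1$ and $\pi_\varepsilon$ has the sign pattern of $u_s$ wherever $\zeta\ge M\varepsilon$ in the tube.

*Step 4: Levels below $M\varepsilon$.* For $\zeta_1\le\zeta\le M\varepsilon$ in the tube, we have $\Xi=O(\varepsilon)$ and $|Z|\asymp\varepsilon$. Both functions have Lipschitz constants $O(1)$, so $\Xi/Z$ has Lipschitz constant $O(1/\varepsilon)$ in $\xi$. The interval of levels has length $O(\varepsilon)$. By Grönwall's inequality, the map from level $M\varepsilon$ onto level $\zeta_1$ is $O(1)$-Lipschitz. With (15) and the width of the tube, this gives
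$$\mathcal A(M\varepsilon)\asymp\varepsilon^{n-1}.$$

*Step 5: Levels above $M\varepsilon$.* Here the sign pattern is fixed and has no zeros. By the proof of Lemma 1, $X_\varepsilon$ coincides in the tube with a field that is smooth in $(x,\varepsilon)$ and equals $X_0$ at $\varepsilon=0$. Hence, in the tube,
$$\Xi=O(\varepsilon),\quad\operatorname{div}_\xi\Xi=\operatorname{tr}\Lambda+O(\zeta),\quad Z=-\gamma\zeta+O(\varepsilon),\quad\nabla_\xi Z=O(\varepsilon).$$
Also $|Z|\asymp\zeta$ by (16). Therefore
$$\operatorname{div}_\xi(\Xi/Z)=-\frac s\zeta+O\Big(1+\frac{\varepsilon}{\zeta^2}\Big).$$
The error term has integral $O(1)$ over $[M\varepsilon,r_0]$. Liouville's formula now gives
$$\mathcal A(\zeta)\asymp\varepsilon^{n-1}(\varepsilon/\zeta)^s,\qquad M\varepsilon\le\zeta\le r_0. \tag{17}$$
By Steps 2 and 3, the levels below $M\varepsilon$ contribute volume $\asymp\varepsilon^n$. Integrating (17) over the remaining levels proves (14). ∎

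*Remark 2.* Take $B=I$ and $u_d=-\kappa x$ with $\kappa>0$. Let $h=\frac12(\|x-o\|^2-r^2)$, where $\|o\|>r$ and $o$ has no zero entry. Then $x^*=(1+r/\|o\|)o$ and $\Lambda=(\kappa\|o\|/r)I$, and both $a(x^*)$ and $u_s$ are parallel to $o$. Theorem 2 applies with
$$s=\frac{(n-1)\kappa\|o\|}{\gamma r}.$$
Every exponent in $(n-1,n]$ occurs. In particular, the order $\varepsilon^n$ of the local trap in Theorem 1 cannot be improved in general.

## V. Smoothed Filter Design

This section shows that rounding the corner removes the trap while keeping the safety certificate. Replace the constraint in (2) by
$$b(\hat x)+a(\hat x)^\top u\ge\varepsilon\rho(u), \tag{18}$$
where $\rho$ is smooth, convex, and minimized at $0$. The main choice is
$$\rho_\delta(u)=\ell_0+\sum_{i=1}^m\ell_i\sqrt{u_i^2+\delta^2},\qquad 0<\delta\le1. \tag{19}$$
With this choice, (18) implies the constraint in (2) with the bounds (4). If those bounds are valid, the CBF inequality therefore still holds on all of $\mathbb B(\hat x,\varepsilon)$. The two constraint functions differ by at most $\varepsilon\delta\sum_{i\ge1}\ell_i$, so (18) is feasible wherever the sign condition holds.

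The following theorem extends a familiar argument for $\varepsilon=0$ (cf. [8], [9]).

**Theorem 3.** Consider (K) with $\hat x=x$ and $z=u_d=-B^\top\nabla V^\top$. Suppose $V$ is smooth, has compact sublevel sets, and has the origin as its only critical point. Let $\varepsilon\ge0$, and suppose $h_*:=\varepsilon\rho(0)/\gamma$ is a regular value of $h$ with $h_*<h(0)$.

Assume the following curvature condition. At each point where $h=h_*$ and $\nabla V=\lambda\nabla h$ with $\lambda>0$, the form $H=\nabla^2V-\lambda\nabla^2h$ on $\ker\nabla h$ is nondegenerate and has a negative eigenvalue.

Then the filter with constraint (18) is locally Lipschitz near $\{h\ge h_*\}$, keeps this set forward invariant, and drives almost every state in it to the origin.

*Proof.* The input $0$ is strictly feasible where $h>h_*$. A small positive multiple of $a$ is strictly feasible where $h=h_*$. The constraint function is concave in $u$, so its gradient in $u$ is nonzero whenever it is active. The Hessian of the Lagrangian is positive definite. These two properties imply that the solution $\pi$ is locally Lipschitz [19].

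From (18), $\dot h\ge-\gamma(h-h_*)$, which gives invariance. On the invariant set $0$ is feasible, so the projection inequality gives $u_d^\top\pi\ge\|\pi\|^2$. Hence $\dot V\le-\|\pi\|^2$.

By LaSalle's principle, trajectories approach $\{\pi=0\}$. Since $\nabla\rho(0)=0$, this set consists of the origin and the points named in the curvature condition. Those points are nondegenerate critical points of $V$ on $\{h=h_*\}$, so they are isolated. Every trajectory therefore converges to a single equilibrium.

Near an equilibrium other than the origin, the optimality conditions are
$$\pi+\lambda\varepsilon\nabla\rho(\pi)^\top=-B^\top(\nabla V-\lambda\nabla h)^\top,\qquad\gamma h+a^\top\pi=\varepsilon\rho(\pi).$$
Let $D=I+\lambda\varepsilon\nabla^2\rho(0)$ and $W=BD^{-1}B^\top$ at the equilibrium. Both are positive definite. Since $a\ne0$, the implicit function theorem shows that $\pi$ and $\lambda$ are smooth nearby.

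Let $Y$ be the closed-loop Jacobian at the equilibrium. Differentiating the two conditions gives
$$\nabla h\,Y=-\gamma\nabla h,\qquad \xi_1^\top W^{-1}Y\xi_2=-\xi_1^\top H\xi_2\quad\text{for }\xi_1,\xi_2\in\ker\nabla h.$$
Thus $Y$ leaves $\ker\nabla h$ invariant. Its restriction there is self-adjoint for the inner product $W^{-1}$ and has the inertia of $-H$. The remaining eigenvalue is $-\gamma$.

The equilibrium is therefore hyperbolic with an unstable direction, so its local stable manifold is a null set. Its basin lies in a countable union of images of that manifold under locally Lipschitz backward flow maps, and is also null. There are at most countably many such equilibria, which completes the proof. ∎

*Remark 3.* Choosing $\delta=\varepsilon$ in (19) adds only $O(\varepsilon^2)$ to the margin $h_*$. A much smaller $\delta$ causes long delays. Near a blocking state, adding an $O(\varepsilon\delta)$ multiple of $a$ to the solution of (2) makes it satisfy (18), and changes the objective by $O(\varepsilon\delta)$. The smoothed filter is thus an $O(\varepsilon\delta)$-solution. By Theorem 1, it holds trajectories from $\mathbb B(x_\varepsilon,c_2\varepsilon/2)$ for a time $\gtrsim\varepsilon/\delta$.

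## VI. Examples

In both examples, $x\in\mathbb R^2$ and the obstacle is the unit disc centered at $o=(3,0)$. The cost is $\int_0^\infty(Q(x)+\|u\|^2)\,dt$.

### A. Losing Almost All of a Half-Plane

This example satisfies Assumptions 1–3 of [1], including the sign condition, and uses the tightest valid bounds. Let $\varrho=\|x-o\|$ and $\nu=(x-o)/\varrho$. Let $\vartheta(\varrho)$ be smooth, equal to $0$ near $0$ and to $\pi/2$ for $\varrho\ge1/2$. Let $\Omega$ be an orthogonal $3\times3$ matrix with last column $\mathbf 1/\sqrt3$, where $\mathbf 1=(1,1,1)^\top$. Consider (K) with three inputs and
$$B^\top=\Omega\begin{bmatrix}I-(1-\cos\vartheta)\nu\nu^\top\\ \sin\vartheta\;\nu^\top\end{bmatrix}.$$
Then $B$ is smooth, $BB^\top=I$, and $B^\top\nu=\mathbf 1/\sqrt3$ for $\varrho\ge1/2$.

Take $Q=x_1^2+4x_2^2$ and $P=\operatorname{diag}(1,2)$. The unconstrained optimal value is $x^\top Px$, and the optimal policy is $u_d=-B^\top Px$. Let $\gamma=4$ and $h=\phi(\varrho)$, where $\phi(t)=\sqrt{1+t^2}-\sqrt2$. For $\varepsilon\le1/4$, the tightest valid bounds on $\{\varrho\ge3/4\}$ are
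$$F=4\phi(\varrho-\varepsilon),\qquad G_i^\pm=\phi'(\varrho\pm\varepsilon)/\sqrt3>0. \tag{20}$$
They satisfy Assumption 3, because $\phi'$ and $\phi''$ are positive near $1$.

**Theorem 4.** For this system, with $\hat x=x$ and $z=u_d(x)$, the following hold.

(a) The standard filter drives almost every state in $\mathcal S$ to the origin.

(b) For every sufficiently small $\varepsilon>0$, there is $\kappa_\varepsilon>0$ such that the QP (2) with the bounds (20) drives every state in
$$\{x_1\ge10,\ |x_2|\le\kappa_\varepsilon x_1^2\}$$
to a nonzero equilibrium. The fraction of the half-disc $\{x_1>0,\ \|x\|\le r\}$ that is trapped tends to one as $r\to\infty$.

(c) For the same $\varepsilon$, some locally Lipschitz feedback satisfying the same constraint drives almost every state with $h\ge2\varepsilon$ to the origin.

*Proof.* Apply Theorem 3 with $V=\frac12x^\top Px$. On a circle $\varrho=r\in[1,3)$, the points in the curvature condition solve $Px=\lambda'(x-o)$ with $\lambda'>0$. A solution with $x_2\ne0$ would need $\lambda'=2$ and $x_1=6$, which is off the circle. The only solution is $(3+r,0)$, where $H=2-\lambda'=1-3/r<0$. Taking $\varepsilon=0$ proves (a).

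For (c), use (19) with $\ell_0=4$, $\ell_i=1/\sqrt3$ and $\delta=\varepsilon$. Then $h_*\le2\varepsilon$, and the circle $\{h=h_*\}$ has radius below $3$. Since $\phi'\le1$ and $\phi''\le1$, (18) implies the constraint with the bounds (20).

For (b), consider the ray $x_2=0$, $x_1\ge4+\varepsilon$. There $u_d=-x_1\mathbf 1/\sqrt3$, and the QP is invariant under permutations of the inputs. Its unique solution is therefore a multiple of $\mathbf 1$, which gives
$$\dot x_1=-\min\{x_1,\ F/\phi'(\varrho+\varepsilon)\},\qquad\dot x_2=0.$$
The trajectory from $(10,0)$ converges to the blocking state $(4+\varepsilon,0)$. In finite time it enters the interior of the trapped ball of Theorem 1. By Lemma 1 and continuous dependence on initial conditions, so do the trajectories from a segment $\{x_1=10,\ |x_2|\le100\kappa_\varepsilon\}$.

At $u=u_d$, the constraint function is at least
$$F-\|u_d\|\ge4\big(\|x\|-3-\varepsilon-\sqrt2\big)-2\|x\|,$$
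which is positive for $\|x\|\ge10$. On $x_1\ge10$ the closed loop is thus $\dot x=-Px$. This flow preserves $x_2/x_1^2$ and carries the stated region to the segment. The rest of the half-disc has area at most $20r+2r\sqrt{r/\kappa_\varepsilon}=o(r^2)$. ∎

### B. Stable Drift and Persistent Estimation Error

The second example has a Hurwitz drift and a scalar output:
$$\dot x_1=-x_1+u_1,\qquad\dot x_2=-2x_2+u_2,\qquad y=x_1+x_2 .$$
The system is observable. For $Q=3x_1^2+5x_2^2$, the unconstrained optimal policy is $u_d=-x$. Let $h=\frac12(\|x-o\|^2-1)$, so that $a=x-o$. The sign condition fails on part of $\mathcal S$, as it does in the obstacle simulation of [1].

**Theorem 5.** With exact state feedback and $z=u_d(x)$, the standard filter drives almost every state in $\mathcal S$ to the origin.

In contrast, let $0<\varepsilon\le1/2$, and let $u(t)$ solve (2) with any valid bounds. Suppose that $\|\tilde x(t)\|\le\varepsilon/2$ and $\|z(t)-u_d(\hat x(t))\|\le\varepsilon/4$ for all $t$. Then no trajectory leaves the set
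$$\mathcal S\cap\{x_1>3,\ |x_2|\le\varepsilon/4\}.$$

*Proof.* In terms of the input $f(x)+u$, the standard filter is the one in Theorem 3 with $\varepsilon=0$, $B=I$ and $V=x_1^2+\frac32x_2^2$. The only point in the curvature condition is $(4,0)$, where $\lambda=8$ and $H=-5$. This proves the first claim.

For the second, suppose $\varepsilon/4\le x_2\le\varepsilon/2$. Then $-\varepsilon/4\le\hat x_2\le\varepsilon$, so $z_2\le\varepsilon/2$. Validity gives $G_2^-\le\hat x_2-\varepsilon\le0$. If $u_2$ exceeded $\varepsilon/2$, lowering it to $\varepsilon/2$ would preserve the constraint and reduce the objective. Hence $u_2\le\varepsilon/2$, and $\dot x_2\le0$.

The argument for negative $x_2$ is symmetric, so $|x_2|\le\varepsilon/4$ is preserved. Validity also gives $\dot h\ge-\gamma h$, so $x$ stays in $\mathcal S$. It cannot reach $x_1=3$, since it would then be inside the obstacle. ∎

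With the tightest bounds, $G_1^->0$ along these trajectories, so the QP remains feasible.

### C. Discussion of results

The ultimate bound derived in the proof of [1, Theorem 4] involves estimation errors, approximation errors, and a term proportional to the correction applied by the filter. Theorem 1 shows that a term of the last kind is needed on any domain containing the trap, even after a null set of initial states is discarded. Theorem 4 above shows the same under Assumptions 1–3 of [1], with exact learning, exact estimation and the tightest bounds. Each trapped trajectory has infinite cost.

These results do not contradict safety or local ultimate boundedness. Theorem 4(c) shows that the certified inputs are sufficient for almost global regulation in that example. The loss comes from always choosing the nearest certified input.

## VII. Conclusion

For the robots considered here, the robustified QP of [1] cannot give almost global regulation at any small margin, however accurate the learning and estimation become. For kinematic robots with exact state feedback, the volume lost near a nondegenerate saddle with one stable direction has the exact order (14). For gradient policies under a curvature condition, an extra margin of order $\varepsilon^2$ removes the trap.

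Theorem 1 uses a linear barrier gain and the fact that zero input holds the robot at rest. It does not cover general drifts or the single-input simulations of [1]. Nor does it cover the margins of [13], which do not depend on the input, or the joint constraints of [12] when they fail Assumption 3. The exact trapped volume for mechanical robots remains open, as does almost global convergence of the smoothed filter with an adaptive observer in the loop.
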